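# No Harder than Evaluation, or co-W[1]-Hard: Consistent Answers to Self-Join-Free Queries with Acyclic Attack Graphs and Arbitrary Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the combined complexity of consistent query answering for Boolean self-join-free conjunctive queries with acyclic attack graphs, allowing primary keys of any arity. We assign to each query a *separation exponent*, which measures how many repairs can be told apart on certain sets of variables. On a class with bounded exponent, consistent query answering reduces in polynomial time to ordinary evaluation of the same queries. On a recursively enumerable class with unbounded exponent, it is co-W[1]-hard when parameterized by query size. Assuming FPT ≠ W[1], this determines the polynomial-time cases among all such classes whose ordinary evaluation takes polynomial time, including those of bounded fractional hypertree width.

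For unary keys, we recover Hannula's theorem on bounded closure generator size and show, under the same assumption, that it does not extend to bounded closure treewidth. We give computable bounds on the exponent, but prove that comparing it with a given integer is undecidable. Under the Strong Exponential Time Hypothesis, it is also undecidable, given a query and an integer $K$, whether its consistent answer can be computed in time $O(N^{K-\varepsilon})$ for some $\varepsilon>0$.

## 1 Introduction

A database that violates its primary keys can be repaired by keeping one fact from each group of facts with the same key. Consistent query answering (CQA) [2] asks whether a query holds in all repairs. For a fixed Boolean self-join-free conjunctive query, the complexity of this problem can be read off its attack graph. In particular, the problem is first-order expressible exactly when that graph is acyclic [14].

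Hannula [12] showed that this guarantee says little once the query is part of the input. With unary keys and acyclic attack graphs, the problem is $\Pi_2^{\mathsf P}$-complete. It becomes polynomial if boundedly many variables determine all the others through the keys, that is, if the *closure generator size* is bounded. With binary keys it is coNP-hard even when that size is zero. Hannula asked for a tractable fragment with composite keys, and whether closure generator size can be relaxed to closure treewidth.

A more basic question lies behind both. If a class of queries is easy to evaluate, when does it remain easy under repair semantics? We answer this for self-join-free queries with acyclic attack graphs. The next example shows that the hypergraph and the closure operator of a query do not determine the answer.

**Example 1.** Let $c$ be a constant, and consider

$$p_k=\{R_i(\underline c,x_i),\ R'_i(\underline c,y_i),\ S_i(\underline{w,x_i},y_i)\mid i\in[k]\},\qquad p'_k=p_k\cup\{T_i(\underline{w,y_i},x_i)\mid i\in[k]\}.$$

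The two queries have the same acyclic hypergraph and the same closure operator, and both have acyclic attack graphs. A repair chooses $\vec x$ and $\vec y$, and the query then needs a value of $w$.

Suppose that all repairs of a database with $N$ facts satisfy $p'_k$. Fix $\vec x$ and a repair of the relations $S_i$. Different choices of $\vec y$ need different values of $w$, so there are at most $N$ choices of $\vec y$. Symmetrically, there are at most $N$ choices of $\vec x$. Hence at most $N^2$ choices need inspection. For $p_k$, a database with $O(kn)$ facts can offer $n^k$ choices of $\vec x$, all served by the same $w$. Our main theorem implies that CQA is polynomial for $\{p'_k\}_k$ and co-W[1]-hard for $\{p_k\}_k$.

**Contributions.** The set $\{w\}$ in the example is a *region*: an atom attacks it, but the key of that atom does not determine it. The separation exponent measures how many repairs can be distinguished on the boundary of a region. We prove that CQA reduces to ordinary evaluation when the exponent is bounded, and that it is co-W[1]-hard on every recursively enumerable class where it is unbounded.

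Both directions use *certificates*. These are lists of boundary tuples, one list per region, that suffice to satisfy the query in every repair. We show that small certificates can be found with an evaluation oracle. The main obstacle to hardness is that a repair may satisfy the query in several ways, so it need not determine a boundary tuple. We overcome this with a *spot-check* construction. In a power of the database, the repair selects one coordinate in which the certificate must be obeyed. This enforces the certificate in all coordinates at negligible cost.

**Related work.** The tractable classes for ordinary evaluation were classified by Grohe [10] and Marx [16], and Adler [1] incorporated functional dependencies into width measures. Boundaries of quantified components also govern quantified conjunctive formulas [6] and the counting of query answers [7]. In those settings no keys restrict the boundary values. For CQA, Fan et al. [8] give a sufficient condition for linear time, and the algorithm of Figueira et al. [9] has the number of atoms in its exponent.

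Lemmas 10 and 11 adapt the exchange argument and the rewriting of [18, 14] to certificates. The search for a certificate follows the implicit hitting set scheme [5]. Lemma 17 uses type classes and random binning in the manner of [17].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. For an atom $F$, the set $\mathsf{vars}(F)$ contains its variables, and $\mathsf{key}(F)$ contains those in primary-key (underlined) positions. Atoms may contain constants. A *query* $q$ is a finite set of atoms with distinct relation names, and $V$ denotes its set of variables. We say that an atom *meets* a set if one of its variables lies in the set.

### 2.1 Databases and Repairs

A *database* $\mathbf{db}$ is a finite set of facts, and $|\mathbf{db}|$ is their number. A *block* is a maximal set of facts with the same relation name and key value. A database is *consistent* if its blocks are singletons. A *repair* selects one fact from each block.

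An *embedding* of $p\subseteq q$ in $\mathbf{db}$ is a valuation $\theta$ with $\theta(p)\subseteq\mathbf{db}$. When $p$ is not mentioned, $p=q$. We call $\mathbf{db}$ *certain* if every repair contains an embedding.

For a class $\mathcal Q$, the problem $\mathsf{CERTAINTY}(\mathcal Q)$ takes $q\in\mathcal Q$ and $\mathbf{db}$, and asks whether $\mathbf{db}$ is certain. The problem $\mathsf{EVAL}(\mathcal Q)$ asks whether $\mathbf{db}$ itself contains an embedding. In parameterized statements, the parameter is the size of $q$.

We assume that every fact is an instance of an atom of $q$. Deleting all blocks that contain any other fact does not affect certainty. Thus an $F$-fact is an assignment to $\mathsf{vars}(F)$, and its block is determined by its values on $\mathsf{key}(F)$.

### 2.2 Graphs and Closures

Connectivity refers to the Gaifman graph, in which two variables are adjacent if they share an atom. For $S\subseteq V$, let $q_S$ be the set of atoms meeting $S$. The *boundary* of $S$ is $\partial S=\mathsf{vars}(q_S)\setminus S$. Two sets *touch* if some atom meets both. The set $S$ is *open* if every atom of $q_S$ has a key variable in $S$.

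For $p\subseteq q$, the closure $\mathrm{cl}_p(Y)$ is the least superset of $Y$ that contains $\mathsf{vars}(G)$ whenever it contains $\mathsf{key}(G)$, for all $G\in p$. Put $\mathrm{cl}=\mathrm{cl}_q$. The closure generator size $\mathsf{cgs}(q)$ is the least size of a set $Y$ with $\mathrm{cl}(Y)=V$. For an atom $F$, put

$$F^+=\mathrm{cl}_{q\setminus\{F\}}(\mathsf{key}(F)),\qquad L_F=\mathrm{cl}(\mathsf{key}(F)).$$

Let $A_F$ be the component of $V\setminus F^+$ that meets $\mathsf{vars}(F)$, or $\emptyset$ if there is none. The atom $F$ *attacks* every other atom that meets $A_F$. The class of queries whose attack relation is acyclic is $\mathsf{sjfBCQ}_{\mathsf A}$. All queries below belong to this class.

We use four elementary facts.

- **(F1)** Two embeddings of $p$ in the same consistent database that agree on $Y$ agree on $\mathrm{cl}_p(Y)$.
- **(F2)** If $Y$ avoids an open set, so does $\mathrm{cl}(Y)$. Every component of $V\setminus\mathrm{cl}(Y)$ is open.
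- **(F3)** We have $\mathsf{vars}(F)\subseteq A_F\cup F^+$ and $\partial A_F\subseteq F^+\subseteq L_F$. A connected set that avoids $F^+$ and touches $A_F$ lies in $A_F$.
- **(F4)** Every atom $G\ne F$ that meets $A_F$ has a key variable in $A_F$. Consequently, if $A_F$ meets $\mathrm{cl}(Y)$ and $\mathsf{key}(F)\not\subseteq\mathrm{cl}(Y)$, then $A_F$ meets $Y$.

For (F4), note that $\mathsf{vars}(G)\subseteq A_F\cup F^+$, and that $\mathsf{key}(G)\subseteq F^+$ would imply $\mathsf{vars}(G)\subseteq F^+$. So if $Y$ avoids $A_F$, the first atom to add a variable of $A_F$ to $\mathrm{cl}(Y)$ must be $F$.

Finally, $\rho^*(Y)$ is the least total weight of a fractional cover of $Y$ by atoms of $q$. The embeddings in $\mathbf{db}$ have at most $|\mathbf{db}|^{\rho^*(Y)}$ restrictions to $Y$ [3].

## 3 Main Results

**Definition 2.** A *region* is a component $Z$ of $V\setminus L_F$ such that $Z\subseteq A_F$, for some atom $F$. We call $F$ an *owner* of $Z$.

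Two repairs are *separated at $Z$* if no embedding in one agrees on $\partial Z$ with an embedding in the other.

The *separation exponent* $\mathsf{sep}(q)$ is the least real $\kappa\ge0$ with the following property: for every certain database $\mathbf{db}$ and every region $Z$, each family of repairs that are pairwise separated at $Z$ has at most $|\mathbf{db}|^\kappa$ members.

A region owned by $F$ is open and has its boundary in $L_F$. By (F3), $A_F\setminus L_F$ is the union of the regions owned by $F$. All regions can be listed in polynomial time. Since there are at most $|\mathbf{db}|^{|q|}$ embeddings, the exponent is finite.

**Theorem 3 (Main Theorem).** *Let $\mathcal Q\subseteq\mathsf{sjfBCQ}_{\mathsf A}$.*

1. *If $\mathsf{sep}$ is bounded on $\mathcal Q$, then $\mathsf{CERTAINTY}(\mathcal Q)$ can be decided in polynomial time with an oracle for evaluating the input query. If all keys are unary, the oracle is needed only on consistent databases.*
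2. *If $\mathcal Q$ is recursively enumerable and $\mathsf{sep}$ is unbounded on $\mathcal Q$, then $\mathsf{CERTAINTY}(\mathcal Q)$ is co-W[1]-hard under FPT many-one reductions.*

Evaluation takes polynomial time for bounded fractional hypertree width [11, 15], and it is fixed-parameter tractable for bounded submodular width [16]. Evaluation on consistent databases is a special case of CQA. We obtain the following.

**Corollary 4.** *Assume FPT ≠ W[1], and let $\mathcal Q\subseteq\mathsf{sjfBCQ}_{\mathsf A}$ be recursively enumerable. The following equivalences hold.*

| Hypothesis on $\mathcal Q$ | $\mathsf{CERTAINTY}(\mathcal Q)$ is | if and only if |
|---|---|---|
| $\mathsf{EVAL}(\mathcal Q)$ is in P (e.g., bounded fractional hypertree width) | in P | $\mathsf{sep}$ is bounded |
| $\mathsf{EVAL}(\mathcal Q)$ is FPT (e.g., bounded submodular width) | FPT | $\mathsf{sep}$ is bounded |
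| All keys are unary | in P | $\mathsf{sep}$ is bounded and evaluation on consistent databases is in P |

The next proposition gives syntactic conditions under which the theorem applies. It is proved in Appendix A.

**Proposition 5.** *Let $q\in\mathsf{sjfBCQ}_{\mathsf A}$. The maxima below range over its regions and equal $0$ if there are none.*

1. *$\mathsf{sep}(q)\le\max_Z\min\{\rho^*(Y)\mid\partial Z\subseteq\mathrm{cl}_{q_Z}(Y)\}$.*
2. *If all keys are unary, then $\mathsf{sep}(q)\le\mathsf{cgs}(q)$.*
3. *If no variable belongs to $\mathsf{vars}(G)\setminus\mathsf{key}(G)$ for two different atoms $G$, then*
$$\max_Z\rho^*(\partial Z)-1\le\mathsf{sep}(q)\le\max_Z\rho^*(\partial Z).$$

Bounded closure generator size makes evaluation on consistent databases polynomial. Hence item 2 and Theorem 3 imply the main theorem of [12]. Bounded closure treewidth, which asks for a tree decomposition in which each bag lies in the closure of boundedly many variables, does not suffice.

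**Example 6.** Let $q_k=\{R_i(\underline c,x_i),\ S_i(\underline{z_i},x_i,w),\ S'_i(\underline{z_i},x_i,w)\mid i\in[k]\}$. All attacks go from atoms $R_i$ to atoms $S_j,S'_j$. The bags $\{z_i,x_i,w\}$ show that the closure treewidth is one. The set $\{w,z_1,\dots,z_k\}$ is a region with boundary $\{x_1,\dots,x_k\}$.

Take all facts with $w=0$ and $x_i=z_i\in[n]$. This database is certain, has $3kn$ facts, and has $n^k$ pairwise separated repairs. Thus $\mathsf{sep}(q_k)\ge k$, and CQA is co-W[1]-hard for $\{q_k\}_k$.

Our last two results concern a single query. Here $N$ is the number of facts, and SETH is the Strong Exponential Time Hypothesis [13].

**Theorem 7.** *Assume SETH. If $q\in\mathsf{sjfBCQ}_{\mathsf A}$ and $1\le\kappa<\mathsf{sep}(q)$, then $\mathsf{CERTAINTY}(\{q\})$ cannot be decided in time $O(N^\kappa)$.*

**Theorem 8.** *Given $q\in\mathsf{sjfBCQ}_{\mathsf A}$ and an integer $K$, it is undecidable whether $\mathsf{sep}(q)<K$. Assuming SETH, it is also undecidable whether $\mathsf{CERTAINTY}(\{q\})$ can be decided in time $O(N^{K-\varepsilon})$ for some $\varepsilon>0$.*

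Theorem 8 is proved in Appendix B. It shows that no linear program computable from the query can give the exact value of the exponent.

## 4 Regions and Certificates

**Lemma 9 (Region Lemma).** *Let $Z$ be a region and $G$ an atom.*

1. *If $G\in q_Z$, then $A_G\subseteq Z$.*
2. *A region that touches $Z$ contains $Z$ or is contained in $Z$.*
3. *If $A_G$ meets $\partial Z$, then $\partial Z\subseteq A_G\cup G^+$.*
4. *The atoms can be ordered $F_1,\dots,F_m$ so that all attacks go forward and, for every region $Z$, each variable of $\partial Z$ occurs in an atom preceding all of $q_Z$.*

*Proof.* Let $F$ own $Z$.

(1) The atom $F$ attacks $G$, and $\mathsf{key}(G)\not\subseteq L_F$ because $Z$ is open. If $A_G$ met $L_F$, then $G$ would attack $F$ by (F4). Hence $A_G$ avoids $\partial Z$. If it is non-empty, it is connected and meets $\mathsf{vars}(G)\subseteq Z\cup\partial Z$, so it lies in $Z$.

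(2) Let $F'$ own a region $Z'$ that touches $Z$. By symmetry, assume that $F'$ does not attack $F$. If $\mathsf{key}(F')\subseteq L_F$, then $Z$ avoids $L_{F'}$, so $Z\subseteq Z'$. Otherwise $A_{F'}$ avoids $L_F$ by (F4). Then $Z'$ avoids $L_F$, so $Z'\subseteq Z$.

(3) By (1), $G\notin q_Z$. Thus $L_G$ avoids $Z$ by (F2). Now (F3) gives $Z\subseteq A_G$, and hence $\partial Z\subseteq A_G\cup G^+$.

(4) Let the *depth* of an atom be the number of regions it meets. By (1), depth does not decrease along attacks. Sort the atoms by depth, breaking ties by a topological order of the attack graph.

Each $x\in\partial Z$ occurs in an atom $H$ with $\mathsf{vars}(H)\subseteq L_F$. If $H$ meets a region $Z'$, then so does $F$ by (F2), and therefore $Z\subseteq A_F\subseteq Z'$. Thus every atom of $q_Z$ meets all regions that $H$ meets. It also meets $Z$, which $H$ does not. So $H$ has smaller depth. ∎

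We fix the order of item 4 for the rest of the paper.

A *table system* $T$ assigns to every region $Z$ a set $T_Z$ of valuations of $\partial Z$. We allow $T_Z$ to contain all valuations, in which case it is *unrestricted*. An embedding $\theta$ is *admissible* if $\theta|_{\partial Z}\in T_Z$ for all $Z$. The system is a *certificate* for $\mathbf{db}$ if every repair contains an admissible embedding. A database is certain exactly when it has a finite certificate.

**Lemma 10 (Exchange Lemma).** *Let $T$ be a certificate for $\mathbf{db}$. Suppose that $U\subseteq V$ avoids $A_F$ for every atom $F$ whose relation is inconsistent. Then some valuation of $U$ extends to an admissible embedding in every repair.*

*Proof.* For a repair $\mathbf r$, let $O(\mathbf r)$ be the set of restrictions to $U$ of its admissible embeddings. Let $\theta$ be such an embedding, and obtain $\mathbf r'$ by replacing $\theta(F)$ with another fact $b$ of its block. We claim that $O(\mathbf r')\subseteq O(\mathbf r)$.

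It suffices to consider an admissible embedding $\theta'$ in $\mathbf r'$ that uses $b$. By (F1), $\theta$ and $\theta'$ agree on $F^+$. Let $\theta''$ equal $\theta$ on $A_F$ and $\theta'$ elsewhere. It agrees with $\theta$ on subsets of $A_F\cup F^+$, and with $\theta'$ on sets avoiding $A_F$. By (F3) and Lemma 9(3), every set $\mathsf{vars}(G)$ and every boundary $\partial Z$ is of one of these kinds, and $\mathsf{vars}(F)$ is of the first kind. Hence $\theta''$ is an admissible embedding in $\mathbf r$. It agrees with $\theta'$ on $U$, which proves the claim.

Choose $\mathbf r$ with $O(\mathbf r)$ inclusion-minimal, and let $\mathbf s$ be any repair. Starting from $\mathbf r$, as long as an admissible embedding uses a fact outside $\mathbf s$, replace that fact with the one chosen by $\mathbf s$. The process ends in a repair $\mathbf r^*$ with $O(\mathbf r^*)\subseteq O(\mathbf r)\cap O(\mathbf s)$. By minimality, $\emptyset\ne O(\mathbf r)\subseteq O(\mathbf s)$. ∎

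A *strategy* for $\mathbf{db}$ is a non-empty set $P$ of embeddings with the following property. For every $\theta\in P$, every $i$, and every fact $b$ in the block of $\theta(F_i)$, there is a *response* $\theta'\in P$ that agrees with $\theta$ on $F_1,\dots,F_{i-1}$ and satisfies $\theta'(F_i)=b$.

**Lemma 11.** *Every repair contains a member of every strategy. Conversely, if $T$ is a certificate, then there is a strategy consisting of admissible embeddings.*

*Proof.* For the first claim, start with any member and, for $i=1,\dots,m$, respond to the fact chosen by the repair.

For the converse, let $\mathbf{db}[a_1,\dots,a_i]$ be the database in which the relation of $F_j$ is reduced to the fact $a_j$, for each $j\le i$. Call the sequence *safe* if $T$ is a certificate for this database. The empty sequence is safe.

Let $(a_1,\dots,a_{i-1})$ be safe. The set $\mathsf{key}(F_i)$ avoids $A_{F_j}$ for all $j\ge i$. By Lemma 10, we can fix a block $B$ of $F_i$ that is used by an admissible embedding in every repair of $\mathbf{db}[a_1,\dots,a_{i-1}]$. Then $(a_1,\dots,a_{i-1},b)$ is safe for every $b\in B$. The sequences of length $m$ generated in this way are admissible embeddings, and they form a strategy. ∎

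## 5 Spot Checks

We use three operations that change the database and leave the query unchanged.

**Power.** The $F$-facts of $\mathbf{db}^n$ are the $n$-tuples of $F$-facts of $\mathbf{db}$, read as assignments of $n$-tuples to variables. Its blocks are products of blocks. A product $\mathbf r_1\times\dots\times\mathbf r_n$ of repairs is a repair, and its embeddings are the tuples of embeddings in the factors.

The other two operations use labels. To *label* a connected set $S$ with a finite set $J$, replace every fact of an atom in $q_S$ by one copy for each $j\in J$. In copy $j$, each value $a$ of a variable in $S$ becomes $(a,j)$. Since $S$ is connected, the new embeddings are the pairs $(\theta,j)$. The copies of a block of $G\in q_S$ are separate blocks if $\mathsf{key}(G)$ meets $S$, and form one block otherwise.

**Challenge.** A challenge at an atom $F$ with $A_F\ne\emptyset$ labels $A_F$ with $[n]$. By (F4), a repair chooses this label in the blocks of $F$ and nowhere else.

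**Filter.** A *box* for a region $Z$ is a set $\prod_{x\in\partial Z}D_x$ of valuations. To filter $Z$ by a finite family $\mathcal B$ of boxes, label $Z$ with $\mathcal B$. As $Z$ is open, all copies of blocks are separate. In the copy for a box $\prod_xD_x$, delete every block in which some fact gives some $x\in\partial Z$ a value outside $D_x$. Every remaining embedding $(\theta,\beta)$ satisfies $\theta|_{\partial Z}\in\beta$.

**Lemma 12.** *Let $P$ be a strategy for $\mathbf{db}$.*

1. *$P^n$ is a strategy for $\mathbf{db}^n$.*
2. *$P\times[n]$ is a strategy after a challenge.*
3. *If $\theta|_{\partial Z}\in\bigcup\mathcal B$ for all $\theta\in P$, then $\{(\theta,\beta)\in P\times\mathcal B\mid\theta|_{\partial Z}\in\beta\}$ is a strategy after filtering $Z$ by $\mathcal B$.*

*Proof.* For (1), respond in each coordinate. For (2), keep the label at every atom other than $F$. At $F$ the label can be changed, because no earlier atom meets $A_F$.

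For (3), a response at or after the first atom of $q_Z$ preserves the values on $\partial Z$, by Lemma 9(4). Hence all blocks used by $(\theta,\beta)$ survive, and such a response can keep $\beta$. A response at an earlier atom can take any box that contains its boundary tuple. ∎

A finite certificate is *minimal* if no tuple can be removed from any of its tables.

**Lemma 13 (Spot-Check Lemma).** *Let $T$ be a minimal certificate for $\mathbf{db}$. For every $n$ there is a certain database $\mathbf D_n$, whose values are labelled values of $\mathbf{db}^n$, such that:*

1. *$\log|\mathbf D_n|\le n\log|\mathbf{db}|+O(\log n)$;*
2. *for every region $Z$ and every $\vec\xi\in T_Z^n$, there is a repair of $\mathbf D_n$ in which every embedding, after erasing labels, restricts to $\vec\xi$ on $\partial Z$.*

*Proof.* Fix an owner $F_Z$ of each region $Z$. The connected set $A_{F_Z}$ contains $Z$ and meets $L_{F_Z}$, so it meets $\partial Z$.

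Start with $\mathbf{db}^n$ and the strategy $P^n$, where $P$ is a strategy of admissible embeddings. For each region $Z$ in turn, apply a challenge at $F_Z$ and then filter $Z$. The filter has one box for each pair $(j,\xi)\in[n]\times T_Z$. This box requires that

- coordinate $j$ of every $x\in\partial Z$ is $\xi(x)$, and
- the new challenge label of every $x\in\partial Z\cap A_{F_Z}$ is $j$.

Every member of the current strategy has admissible coordinates, so it lies in one of these boxes. By Lemmas 11 and 12, the final database $\mathbf D_n$ is certain. It has at most $|\mathbf{db}|^n\prod_Z(n^2|T_Z|)$ facts, which proves (1).

Consider a repair $\mathbf r=\mathbf r_1\times\dots\times\mathbf r_n$ of $\mathbf{db}^n$. For a region $Z$, all embeddings in $\mathbf r$ that use a given block of $F_Z$ agree on $\partial Z$, by (F1). If there are such embeddings and their boundary tuple has a coordinate outside $T_Z$, assign such a coordinate to the block as its challenge for $Z$. Otherwise assign $1$.

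Each block of $\mathbf D_n$ consists of labelled copies of one block of $\mathbf{db}^n$. The challenges made at its own atom range freely, and all other labels are fixed. In every block, choose the fact of $\mathbf r$ with the assigned challenges. An embedding in the resulting repair passes the filter of each region $Z$, so its challenged coordinate lies in $T_Z$. By the choice of the challenge, all its coordinates lie in $T_Z$. Thus its $i$th coordinate is an admissible embedding in $\mathbf r_i$, for every $i$.

By minimality, each $\xi\in T_Z$ has a repair $\mathbf r_\xi$ in which all admissible embeddings restrict to $\xi$. Taking $\mathbf r_i=\mathbf r_{\xi_i}$ proves (2). ∎

**Corollary 14.** *Every minimal certificate for $\mathbf{db}$ satisfies $|T_Z|\le|\mathbf{db}|^{\mathsf{sep}(q)}$ for all regions $Z$.*

*Proof.* The repairs in Lemma 13(2) are pairwise separated at $Z$, so $|T_Z|^n\le|\mathbf D_n|^{\mathsf{sep}(q)}$. Take $n$th roots and let $n\to\infty$. ∎

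## 6 Verifying Certificates

In this section, algorithms may use an oracle for evaluating $q$. By deleting facts and calling the oracle, we can find an embedding that extends a given partial valuation, if there is one. On a consistent database, these calls involve only consistent databases.

A region $Z$ is *tabulated* by a given list $W_Z$ of valuations of $\partial Z$ if the facts of $q_Z$ are exactly

$$\{\theta_\xi(G)\mid\xi\in W_Z,\ G\in q_Z\}.$$

Here $\theta_\xi$ extends $\xi$ by sending every variable of $Z$ to one constant that names $\xi$. These facts are consistent because $Z$ is open. Since $Z$ is connected, the $\theta_\xi$ are the only embeddings of $q_Z$.

A database is *flat* if every region owned by an atom with an inconsistent relation is tabulated.

**Lemma 15.** *Certainty of a flat database can be decided in polynomial time with the oracle. For unary keys, calls on consistent databases suffice.*

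*Proof.* Let $I$ be the set of atoms with inconsistent relations. Put $A=\bigcup_{F\in I}A_F$ and $U=V\setminus A$. Let $H\subseteq A$ be the union of the regions owned by atoms of $I$. The set $H$ is open, and no atom of $I$ meets it. Therefore, for $F\in I$,

$$L_F\cap H=\emptyset\qquad\text{and}\qquad A_F\cup\partial A_F\subseteq L_F\cup H.\tag{1}$$

In particular, the regions owned by atoms of $I$ are the components of $H$.

By Lemma 10 with unrestricted tables, the database is certain exactly when some valuation $\eta$ of $U$ passes the following tests:

- **(i)** For each atom $G$ with $\mathsf{vars}(G)\subseteq U$, the set $\{\eta(G)\}$ is a block.
- **(ii)** For each component $C$ of $A$, every repair contains an embedding of $q_C$ extending $\eta|_{\partial C}$.

**Claim 1.** *For each component $C$ of $A$, there is an atom $G_C$ with $\partial C\subseteq L_{G_C}$.*

Consider the atoms $F\in I$ with $\emptyset\ne A_F\subseteq C$, and choose among them an atom $G$ with $L_G$ inclusion-maximal. Let $F,F'$ be two such atoms, where $L_F\subseteq L_G$ and $A_{F'}$ touches $A_F$.

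The set $A_{F'}$ meets $L_F$. Otherwise it would meet a region owned by $F$, and by connectivity lie inside it, although $F'$ avoids $H$. Suppose that $\mathsf{key}(F')\not\subseteq L_G$. Then $A_{F'}$ meets $\mathsf{key}(G)$ by (F4). Since $G$ avoids $H$, equation (1) gives $\mathsf{vars}(G)\subseteq L_{F'}$. Hence $L_G\subsetneq L_{F'}$, a contradiction.

Thus $L_{F'}\subseteq L_G$. As $C$ is connected, this holds for all the atoms considered. Their sets $\partial A_F$ cover $\partial C$, which proves the claim.

**Claim 2.** *Given $\eta$ and $C$, test (ii) takes polynomial time with the oracle, and needs no oracle for unary keys.*

For $F\in I$, each key variable lies in $U$ or in $A_{F'}\setminus H\subseteq L_{F'}$ for an earlier $F'\in I$. By induction, $L_F\subseteq\mathrm{cl}(U)$. Together with (1) and (F2), this yields $\mathrm{cl}(U)=V\setminus H$. Following the computation of this closure, we can order the atoms of $q_C$ that avoid $H$ as $G_1,\dots,G_s$ so that

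$$\mathsf{key}(G_i)\subseteq Y_{i-1},\qquad\text{where }Y_i=\partial C\cup\mathsf{vars}(\{G_1,\dots,G_i\}).$$

We have $Y_s=\partial C\cup(C\setminus H)$. The other atoms of $q_C$ belong to the sets $q_Z$, for the components $Z$ of $H$ inside $C$.

Let $E_i$ be the set of valuations of $Y_i$ that extend $\eta|_{\partial C}$ and embed $G_1,\dots,G_i$ in $\mathbf{db}$. Each member of $E_i$ lies in some repair, and by (F1) no repair contains two members. Consequently, test (ii) succeeds exactly when the following hold.

- **(a)** For all $i$ and $\theta\in E_{i-1}$, the block of $G_i$ with key $\theta|_{\mathsf{key}(G_i)}$ exists, and all its facts agree with $\theta$ on $\mathsf{vars}(G_i)\cap Y_{i-1}$.
- **(b)** For all $\theta\in E_s$ and all components $Z$ of $H$ inside $C$, we have $\theta|_{\partial Z}\in W_Z$.

An *$i$-test* asks whether a partial valuation extends to a member of $E_i$. With $i$-tests, backtracking lists any projection of $E_i$ with polynomial delay. The $0$-test is trivial.

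Suppose that $(i-1)$-tests are available. For each $G\in q$, list the projection of $E_{i-1}$ to $\mathsf{vars}(G)\cap Y_{i-1}$. For $G\notin q_C$, it has at most one member. For $G\in q_C$, it has at most $|\mathbf{db}|$ members if (ii) holds, since every member of $E_{i-1}$ then extends to an embedding of $q_C$. We therefore reject as soon as a list exceeds this size. The list for $G_i$ lets us check (a) for $i$.

To implement $i$-tests, build an auxiliary database. Its $G$-facts combine

- a tuple from the list for $G$,
- the values of an arbitrary $G_i$-fact on $\mathsf{vars}(G)\cap(Y_i\setminus Y_{i-1})$, and
- a fixed dummy value on $\mathsf{vars}(G)\setminus Y_i$.

For $G\in\{G_1,\dots,G_i\}$, retain only the facts that belong to $\mathbf{db}$. The auxiliary database has at most $|q|\,|\mathbf{db}|^2$ facts. Its embeddings are precisely the members of $E_i$ padded with the dummy value, so the oracle provides $i$-tests. Finally, check (b) by listing the projection of $E_s$ to $\partial Z$ and stopping at the first tuple outside $W_Z$.

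Suppose now that keys are unary. Once (a) is verified up to $i$, the set $E_i$ does not change if each $G_j$, $j\le i$, is projected to its key and its variables outside $Y_{j-1}$. Each projected atom shares at most one variable with the preceding ones. The resulting join is acyclic, so $i$-tests need no oracle [19]. This proves Claim 2.

To find $\eta$, take any repair $\mathbf r_0$ and set $\mathbf r=\mathbf r_0$. While $\mathbf r$ contains an embedding $\theta$, test $\theta|_U$, and accept if it passes. If (i) fails at $G$, delete $\theta(G)$ from $\mathbf r$. If (ii) fails at $C$, delete $\theta(G_C)$. Reject when no embedding remains.

By (F1) and Claim 1, every embedding in $\mathbf r_0$ that uses the deleted fact fails the same test. A successful $\eta$ extends to an embedding in $\mathbf r_0$, and that embedding is never destroyed. There are at most $|\mathbf{db}|$ deletions. ∎

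**Lemma 16 (Verification Lemma).** *Whether a finite table system is a certificate for a given database can be decided in polynomial time with the oracle. For unary keys, calls on consistent databases suffice.*

*Proof.* Process the regions so that each comes after all regions properly contained in it. To process $Z$, compute

$$W_Z=\{\xi\in T_Z\mid\text{every repair contains an embedding of }q_Z\text{ extending }\xi\}$$

in the current database. Replace the relations of $q_Z$ by the tabulation of $W_Z$, and make $T_Z$ unrestricted.

This step preserves the answer. By Lemma 9(2), the boundaries of the unprocessed regions avoid $Z$. Fix a repair $\mathbf r$ of the relations outside $q_Z$. Apply Lemma 10 with $U=V\setminus Z$, which Lemma 9(1) permits. It shows that all completions of $\mathbf r$ to a repair contain admissible embeddings if and only if $\mathbf r$ contains an embedding of $q\setminus q_Z$ that obeys the other tables and restricts to a member of $W_Z$. The latter is exactly the condition on $\mathbf r$ after the step.

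Relations of atoms meeting a processed region remain consistent. So if $F$ has an inconsistent relation, then $L_F$ avoids all processed regions. A processed region owned by $F$ is therefore maximal among the processed regions, and by Lemma 9(2) it is still tabulated.

To test whether $\xi\in T_Z$ belongs to $W_Z$, extend $\xi$ arbitrarily to $V\setminus Z$, and replace the relation of each atom outside $q_Z$ by the single fact so obtained. By Lemma 9(4), these facts fix the values on $\partial Z$. Hence the resulting database is certain exactly when $\xi\in W_Z$. Its inconsistent atoms lie in $q_Z$. The regions they own are properly contained in $Z$, by Lemma 9(1), and have thus been processed. So this database is flat, and Lemma 15 applies.

At the end, all tables are unrestricted and the database is flat. One more application of Lemma 15 gives the answer. ∎

## 7 Encoding Tautologies

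A *probe* at a region $Z$ is a Boolean function of the value of a single variable in $\partial Z$. Given $b$ probes, every embedding *reads* a string in $\{0,1\}^b$.

For $\kappa>0$, a *$\kappa$-gadget* consists of a certain database $\mathbf D$, a region $Z$, and $b>\kappa\log|\mathbf D|$ probes at $Z$ such that, for every $u\in\{0,1\}^b$, there is a repair in which all embeddings read $u$.

**Lemma 17.** *If $0<\kappa<\mathsf{sep}(q)$, then $q$ has a $\kappa$-gadget.*

*Proof.* Some certain database $\mathbf{db}$ has more than $|\mathbf{db}|^\kappa$ repairs pairwise separated at a region $Z$. Let $T$ be a minimal certificate for it. These repairs need distinct boundary tuples, so $\tau:=|T_Z|>|\mathbf{db}|^\kappa$. Write $\partial Z=\{x_1,\dots,x_d\}$.

Let $n$ be a large multiple of $\tau$. Let $S\subseteq T_Z^n$ consist of the sequences in which all members of $T_Z$ occur equally often. Then $|S|\ge\tau^n/(n+1)^\tau$. View $S$ as a set of valuations assigning an $n$-tuple to each $x_j$.

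Permutations of the $n$ coordinates act transitively on $S$. Hence every valuation of $x_1,\dots,x_{j-1}$ occurring in $S$ has the same number $e_j$ of extensions to $x_j$ occurring in $S$, and $\prod_je_j=|S|$.

Put $b_j=\max\{0,\lfloor\log(e_j/n^2)\rfloor\}$. Choose a uniformly random function $h_j$ from the values of $x_j$ to $\{0,1\}^{b_j}$. The probability that it misses a given string on a given set of $e_j$ values is at most $\exp(-n^2)$. There are at most $d\tau^{2n}$ choices of an index $j$, a valuation of the preceding variables, and a string. For large $n$, we can therefore fix the functions so that each $h_j$ is onto on every set of extensions.

Choosing the values of $x_1,\dots,x_d$ in turn shows that $(h_1,\dots,h_d)$ maps $S$ onto $\{0,1\}^b$, where

$$b=\sum_jb_j\ge n\log\tau-O(\log n).$$

Take $\mathbf D=\mathbf D_n$ from Lemma 13. As probes, take the bits of the functions $h_j$, applied after erasing labels. Lemma 13(2) provides a repair for every string, and Lemma 13(1) gives $b>\kappa\log|\mathbf D|$ for large $n$. ∎

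**Lemma 18.** *Fix a $\kappa$-gadget for $q$. From a DNF formula $\varphi$ with $v$ variables, one can compute in time $2^{v/\kappa}|\varphi|^{O(1)}$ a database that is certain exactly when $\varphi$ is a tautology. The gadget affects the running time only through a computable constant factor.*

*Proof.* Put $t=\lceil v/b\rceil$. The database $\mathbf D^t$ is certain and has at most $|\mathbf D|\,2^{v/\kappa}$ facts. Applying the probes in each coordinate gives $bt$ probes, and we identify $v$ of them with the variables of $\varphi$. Each term of $\varphi$ then defines a box, because each probe depends on one query variable. Filter $Z$ by these boxes.

If $\varphi$ is a tautology, every boundary valuation lies in a box, and the result is certain by Lemmas 11 and 12. Otherwise, let $u\in\{0,1\}^{bt}$ falsify $\varphi$. Some product of repairs of $\mathbf D$ has only embeddings that read $u$. Copy its choices into all surviving blocks. An embedding in this repair would both read $u$ and lie in a box, which is impossible. ∎

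## 8 Proof of Main Theorem

*Proof of Theorem 3.* (1) Let $\kappa$ be an integer bound on $\mathsf{sep}$. Put $N=|\mathbf{db}|$, and let $R$ be the number of regions. Start with empty tables $T$, and repeat the following steps at most $RN^\kappa+1$ times.

1. If $T$ is a certificate, accept.
2. Find a repair $\mathbf r$ without admissible embeddings. To do so, replace the blocks one at a time by single facts, using Lemma 16 to ensure that $T$ does not become a certificate.
3. If $\mathbf r$ contains no embedding, reject.
4. For every region $Z$, add to $T_Z$ the boundary tuples of all embeddings in $\mathbf r$.

If all rounds are used up, reject.

For step 4, it suffices by (F1) to look for one embedding through each fact of an owner of $Z$. Thus each table grows by at most $N$ tuples per round, and the algorithm takes polynomial time. Steps 3 and 4 call the oracle only on consistent databases.

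If the algorithm accepts, then $\mathbf{db}$ is certain. Conversely, let $\mathbf{db}$ be certain, with a minimal certificate $T^*$. Step 3 never rejects. The repair found in step 2 contains an embedding that is admissible for $T^*$ but not for $T$. Hence step 4 adds a new member of $T^*$. By Corollary 14, this happens at most $RN^\kappa$ times, so the algorithm accepts.

(2) We reduce from the complement of Clique. Take a graph with $n\ge2$ vertices and a parameter $k\ge2$. By Lemma 17, some query in $\mathcal Q$ has a $k$-gadget. Being a $k$-gadget is decidable, so we can find such a query and gadget by enumeration, in time depending only on $k$.

Name the vertices by strings of $\ell=\lceil\log n\rceil$ bits, and take $k$ groups of $\ell$ Boolean variables. For all $i<j$ and all strings $u,u'$ that do not name adjacent vertices, form a term stating that group $i$ reads $u$ and group $j$ reads $u'$. The disjunction of these $O(k^2n^2)$ terms is a tautology exactly when there is no $k$-clique. It has $v=k\ell$ variables, so $2^{v/k}\le2n$. Lemma 18 completes the FPT reduction. ∎

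*Proof of Theorem 7.* Choose $\kappa'$ with $\kappa<\kappa'<\mathsf{sep}(q)$. By Lemmas 17 and 18, an $O(N^\kappa)$ algorithm would decide DNF tautology, and hence CNF satisfiability, in time $2^{v\kappa/\kappa'}|\varphi|^{O(1)}$. This contradicts SETH. ∎

## 9 Conclusion

For recursively enumerable classes of self-join-free queries with acyclic attack graphs, CQA either reduces to ordinary evaluation or is co-W[1]-hard, according to whether the separation exponent is bounded. Assuming FPT ≠ W[1], this settles tractability for all keys whenever ordinary evaluation is tractable.

Three questions remain. First, we do not treat cyclic attack graphs. Second, with composite keys, a class of bounded exponent whose ordinary evaluation is hard may still be tractable because of its keys, and we do not classify such classes. Third, Theorem 8 concerns the exact value of the exponent. It leaves open whether some computable parameter is bounded on precisely the same classes.

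## A Bounds on the Separation Exponent

*Proof of Proposition 5.* (1) Let $P$ be a strategy for a certain database, fix a repair $\mathbf s$, and let $\partial Z\subseteq\mathrm{cl}_{q_Z}(Y)$. Given $\theta\in P$, respond to the choices of $\mathbf s$ from the first atom of $q_Z$ onward. This yields $\theta'\in P$ with the same values on $\partial Z$ and with $\theta'(q_Z)\subseteq\mathbf s$. By (F1), the values of $\theta'$ on $Y$ determine those on $\partial Z$. Hence $P$ has at most $|\mathbf{db}|^{\rho^*(Y)}$ restrictions to $\partial Z$. Every repair contains a member of $P$, so the same bound applies to pairwise separated repairs.

(2) Let $\mathrm{cl}(Y)=V$. The only key variable of an atom in $q_Z$ lies in $Z$. Therefore $Z\cup\partial Z\subseteq\mathrm{cl}_{q_Z}(Y\cap Z)$. Apply (1) with $\rho^*(Y\cap Z)\le|Y|$.

(3) The upper bound follows from (1). For the lower bound, let $F$ own $Z$ and put $X=\partial Z\setminus\mathsf{key}(F)$. Then $\rho^*(X)\ge\rho^*(\partial Z)-1$.

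Each $x\in X$ lies in $L_F$, so it belongs to $\mathsf{vars}(G_x)\setminus\mathsf{key}(G_x)$ for an atom $G_x$, which is unique by assumption. Hence $x\notin G_x^+$. So $G_x$ attacks, and therefore precedes, every other atom containing $x$.

By linear programming duality, there are rational weights $\mu(x)\ge0$ on $X$ that sum to $\rho^*(X)$ and to at most $1$ on each atom. Choose $n$ so that all $n^{\mu(x)}$ are integers. Give $x\in X$ the domain $[n^{\mu(x)}]$, give every other variable one value, and include all facts over these domains. There are at most $|q|n$ facts, and the set of all valuations over these domains is a strategy.

For each valuation $\xi$ of $X$, choose the value $\xi(x)$ in every block of $G_x$, for all $x\in X$. This gives $n^{\rho^*(X)}$ pairwise separated repairs. Let $n\to\infty$. ∎

## B Undecidability

A function $g\colon2^{[d]}\to\mathbb R$ is *almost entropic* if it is a limit of joint entropy functions of $d$ random variables with finite ranges. These functions form a closed convex cone. Yashfe [20, Theorem 1] proved that it is undecidable, given $d$ and an integer-valued $g$, whether $g$ is almost entropic.

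*Proof of Theorem 8.* Put $r=g([d])$. We may assume that $r\ge1$, $g(\emptyset)=0$, and $0\le g(S)\le r$ for all $S$, since the other instances are trivial. Let $K=r+1$ and $M=K!$.

**The query.** Take $M$ disjoint copies of the variables $y$, $e$, $v_1,\dots,v_d$, and $u_S$ for $S\subseteq[d]$. Write $v_S=(v_i)_{i\in S}$. With fresh relation names, each copy has the atoms

$$R(\underline c,y),\qquad R'(\underline c,e),\qquad C(\underline y,\vec v,\vec u),\qquad C'(\underline y,\vec v,\vec u),\qquad D_S(\underline{v_S,u_S},y)\quad(S\subseteq[d]).$$

Assign the following *budgets* to sets of variables.

| Set | $\{y\}$ | $\{e\}$ | $v_S\cup\{e\}$ | $\{u_S,e\}$ |
|---|---|---|---|---|
| Budget | $r$ | $1$ | $g(S)+1$ | $r-g(S)+1$ |

For each set $X$ with budget $\beta$, divide the $M$ copies into $\beta$ groups of equal size. For each group, add a *budget atom* containing the copies of $X$ in that group and one global variable $w$. All its positions are key positions.

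Only the copies of $R$ and $R'$ attack, and they do not attack each other. Thus the resulting query $q$ is in $\mathsf{sjfBCQ}_{\mathsf A}$. Its only region is $\{w\}$.

Call a database *regular* if, in each copy, the blocks of $R$ and $R'$ exist and the following holds for every value of $y$ in $R$: the corresponding blocks of $C$ and $C'$ are singletons with equal values, and each corresponding block of $D_S$ is a singleton that returns $y$.

In a regular database, a *play* is a choice of $y$ and $e$ in all copies. It determines every variable except $w$. Let $\Omega$ be the set of plays. A database is certain exactly when it is regular and every play satisfies the budget atoms for some value of $w$. In that case, the largest family of pairwise separated repairs has size $|\Omega|$.

We claim that $\mathsf{sep}(q)\le K$, with equality exactly when $g$ is almost entropic.

**From databases to entropies.** In a certain database with $N$ facts, choose a play uniformly. For a set $X$, let $h(X)$ be the sum of the entropies of its $M$ copies, divided by $\log N$. The copies are independent, so the budget atoms imply that $h(X)$ is at most the budget of $X$. In particular,

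$$\log_N|\Omega|=h(y)+h(e)\le K.$$

Suppose that $\log_N|\Omega|\ge K-\delta$. Then $h(y)\ge r-\delta$ and $h(e)\ge1-\delta$. Since $e$ is independent of $y$, we get $h(v_S)\le g(S)+\delta$ and $h(u_S)\le r-g(S)+\delta$. Regularity gives

$$h(v_S)\ge h(y)-h(u_S)\ge g(S)-2\delta.$$

The function $S\mapsto h(v_S)$ is almost entropic. If $\mathsf{sep}(q)=K$, then $\delta$ can be arbitrarily small, so $g$ is almost entropic.

**From entropies to databases.** Suppose that $g$ is almost entropic. Take a distribution with rational probabilities whose entropy function is within $\delta$ of $g$. As in [4], let $y$ range over the sequences of length $n$ with exactly this empirical distribution, and let $v_i$ be the $i$th component sequence.

There are at least $2^{n(r-\delta-o(1))}$ and at most $2^{n(r+\delta)}$ values of $y$, and at most $2^{n(g(S)+\delta)}$ values of $v_S$. The fibres of the map $y\mapsto v_S$ have equal size, at most $2^{n(r-g(S)+2\delta+o(1))}$. Let $u_S$ be the index of $y$ in its fibre. Let $e$ range over $2^n$ values and $w$ over one value.

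Use these data in every copy, and include all facts that occur in plays. The resulting database is certain, and

$$N\le2^{nM(1+2\delta+o(1))},\qquad|\Omega|\ge2^{nM(K-\delta-o(1))}.$$

Letting $n\to\infty$ and $\delta\to0$ gives $\mathsf{sep}(q)=K$. This proves the claim and the first part of the theorem.

**Running time.** If $\mathsf{sep}(q)=K$, then Theorem 7 excludes time $O(N^{K-\varepsilon})$ under SETH, because $K\ge2$.

Otherwise, choose rationals $\kappa\ge\mathsf{sep}(q)$ and $\gamma\in(0,1)$ with $\kappa+\gamma<K$. Check regularity, and reject if $|\Omega|>N^\kappa$. It remains to mark the plays served by each value of $w$.

At most $N^\gamma$ values of $w$ occur in $N^{1-\gamma}$ or more facts. Testing each of them against all plays takes $O(N^{\kappa+\gamma})$ lookups. Now consider a value that occurs in $N_w<N^{1-\gamma}$ facts. The $K$ budget atoms for $\{y\}$ and $\{e\}$ determine a play, so they yield at most $N_w^K$ candidates to test. Summed over all such values, this is at most $N^{K-\gamma(K-1)}$. Accept if all plays are marked. The total time is $O(N^{K-\varepsilon})$ for some $\varepsilon>0$.

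Under SETH, such an algorithm therefore exists exactly when $g$ is not almost entropic. ∎
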